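# The Worst-Case Accuracy Needed to Locate a Minimizer of a Quadratic Ratio over an Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a ratio of two quadratics over an ellipsoid, with a denominator positive there, has an exact semidefinite relaxation. We determine how accurately the relaxation must be solved to guarantee a point near a global minimizer. Suppose there are $n$ variables, the data matrices are integral with spectral norm at most $H$, and the matrix of the denominator has rank at most $r$. Then $O(rn^2\log H)$ bits of objective accuracy suffice for any fixed distance. For all $n\ge16$, $H\ge10^6$ and $1\le r\le n+1$, sparse examples show that this order is necessary for distances below $1/2$. The worst case is therefore $\Theta(n^3\log H)$ bits. A cubic lower bound holds even for regularized total least squares with bounded integer entries.

**Keywords:** Quadratic fractional optimization, Semidefinite optimization relaxation, Error bound, Bit complexity, Total least squares.

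**Mathematics subject classification:** 90C32, 90C22, 90C26, 90C60.

## 1. Introduction

Ratios of quadratic functions appear when a linear model is fitted to data with errors on both sides. The standard example is regularized total least squares,

$$\min\ \frac{\|Ax-b\|^2}{1+\|x\|^2}\qquad\text{s.t.}\quad \|Lx\|^2\le\rho. \tag{RTLS}$$

It is a special case, when $L$ is nonsingular, of

$$\min\ \varphi(x)=\frac{f(x)}{g(x)}\qquad\text{s.t.}\quad h(x)\le0. \tag{QCQFO}$$

Here $f,g,h$ are the quadratic forms in $\hat x=(1,x)$ with symmetric matrices

$$M_0=\begin{bmatrix}c_1&b_1^T\\ b_1&A_1\end{bmatrix},\quad M_1=\begin{bmatrix}c_2&b_2^T\\ b_2&A_2\end{bmatrix},\quad M_2=\begin{bmatrix}c_3&b_3^T\\ b_3&A_3\end{bmatrix}.$$

We assume that $A_3\succ0$, $c_3<0$, and $g>0$ on the feasible set $F\subset\mathbb R^n$. The optimal value is denoted by $v$ and the set of minimizers by $S$.

Beck and Teboulle [2] gave an exact semidefinite optimization (SDO) relaxation for ratios over a possibly degenerate ellipsoid. Under the assumptions above, Salahi and Fallahi [15] proved that the relaxation and its dual are strictly feasible, and they extracted a minimizer from an optimal matrix. They concluded that interior point methods find a global minimizer in polynomial time. Nguyen, Sheu and Xia [11] treat more general quadratic constraints.

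An interior point method, however, returns only an $\varepsilon$-optimal matrix. The cost of locating a minimizer in this way depends on how small $\varepsilon$ must be. For the trust-region subproblem, where $g\equiv1$, Jiang and Li [7] proved that the distance to $S$ is at most a constant times $\varepsilon^{1/4}$, with a constant that depends on the instance. Polynomial bit bounds are known for that subproblem [17], for semidefinite programs with a fixed number of variables [14], and for systems with a fixed number of quadratics [3, 5]. These results do not identify the true order of the accuracy needed for (QCQFO). The standard examples that require very many digits [4, 12] use a growing number of constraints.

In this paper we determine that order. For $H\ge2$ and $1\le r\le n+1$, let $\mathcal Q(n,r,H)$ be the class of instances whose matrices $M_i$ are integral, have spectral norm at most $H$, and satisfy $\operatorname{rank}M_1\le r$. We prove that every such instance satisfies

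$$\operatorname{dist}(x,S)^4\le H^{O(rn^2)}\,(\varphi(x)-v)\qquad(x\in F).$$

Our main result is the matching lower bound. For $n\ge16$ and $H\ge10^6$, some instance has a feasible point $x'$ with

$$\operatorname{dist}(x',S)\ge\tfrac12,\qquad \varphi(x')-v\le H^{-rn^2/1400}.$$

Thus a general denominator costs a full factor of $n$ in bits over a constant one, although the relaxation has the same size in both cases. We know of no earlier superquadratic lower bound for this problem.

The construction borrows three ideas. Raising an exponentially small number to a high power is Mignotte's device [9], which Abrams, Landau, Pommersheim and Srivastava [1] used to obtain eigenvalue gaps $H^{-\Omega(n^2)}$ for nonsymmetric integer matrices. Our chains of quadratic forms realize a classical rational approximation of the square root [10], also used for absorbing boundary conditions [6]. Weak coupling along a path is the mechanism of Wilkinson's tridiagonal examples [18]. The new steps are to make the optimal value itself as small as $H^{-\Omega(n^2)}$, and then to let the denominator raise this value to a power proportional to its rank.

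Section 2 contains the upper bounds. Section 3 constructs the chains. Section 4 proves the lower bounds and applies them to (RTLS), to the central path and to the size of dual solutions. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. SDO Relaxation and Upper Bounds

The relaxation in [15] is

$$\min\ M_0\bullet X\quad\text{s.t.}\quad M_1\bullet X=1,\quad M_2\bullet X\le0,\quad X\succeq0, \tag{2.1}$$

and its dual is

$$\max\ \lambda\quad\text{s.t.}\quad Z(\lambda,\nu):=M_0-\lambda M_1+\nu M_2\succeq0,\quad \nu\ge0. \tag{2.2}$$

Since $\det A_3\ge1$, we have $A_3\succeq H^{1-n}I$. Every $x\in F$ therefore satisfies $\|x\|^2\le H^n(2\|x\|+1)$, and so

$$\|x\|\le3H^n,\qquad \|\hat x\|^2\le10H^{2n},\qquad g(x)\le10H^{2n+1}. \tag{2.3}$$

As $h(0)<0$, the S-lemma [13] says that a quadratic nonnegative on $F$ becomes nonnegative on $\mathbb R^n$ after adding some nonnegative multiple of $h$. Apply it to $f-vg$, and fix $\mu\ge0$ with $Z^*=Z(v,\mu)\succeq0$. Then

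$$g(x)(\varphi(x)-v)=\hat x^TZ^*\hat x+\mu|h(x)|\qquad(x\in F). \tag{2.4}$$

Both (2.1) and (2.2) have value $v$, and the range of every optimal $X$ lies in $\ker Z^*$.

Put $\gamma=\min_Fg/(10H^{2n})$. The S-lemma also gives $\nu_0\ge0$ with $M_1+\nu_0M_2\succeq\gamma I$, and the top left entry shows that $\nu_0\le H$. Hence

$$Z(-t,1+t\nu_0)\succeq I\qquad\text{for } t=(2H+1)/\gamma. \tag{2.5}$$

This recovers the strict feasibility of (2.2) proved in [15].

We use the following standard facts. Write $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial $P$, and $\mathsf M(P)$ for its Mahler measure, the geometric mean of $|P|$ on the unit torus. The measure is multiplicative and is at least $1$ for nonzero integer polynomials. For $P\in\mathbb C[\lambda,\nu]$ it satisfies [8]

$$\mathsf M(P)\le\|P\|_1\le2^{\deg_\lambda P+\deg_\nu P}\,\mathsf M(P).$$

An algebraic number $\alpha$ with primitive minimal polynomial $m_\alpha$ has height $\operatorname{ht}(\alpha)=\log\mathsf M(m_\alpha)/\deg m_\alpha$. If $\alpha\ne0$ lies in a field of degree $D$, then $\big|\log|\alpha|\big|\le D\operatorname{ht}(\alpha)$. If $\alpha,\beta$ lie in such a field, $P\in\mathbb Z[\lambda,\nu]$ and $P(\alpha,\beta)\ne0$, then Liouville's inequality [19, Ch. 3] gives

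$$\log|P(\alpha,\beta)|\ge-D\big(\log\|P\|_1+\deg_\lambda P\cdot\operatorname{ht}(\alpha)+\deg_\nu P\cdot\operatorname{ht}(\beta)\big). \tag{2.6}$$

We first bound the arithmetic size of the dual solution.

**Lemma 2.1.** *For an instance in $\mathcal Q(n,r,H)$, the numbers $v$ and $\mu$ are algebraic, and $D=[\mathbb Q(v,\mu):\mathbb Q]$ satisfies*

$$D=O(rn),\qquad D\operatorname{ht}(v)=O(n^2\log H),\qquad D\operatorname{ht}(\mu)=O(rn\log H).$$

*Proof.* Let $\Phi=\nu\det Z(\lambda,\nu)$. Its degree in $\lambda$ is at most $r$. Its leading term in $\nu$ is $\nu^{n+2}\det M_2$, which is nonzero because $A_3\succ0$ and $c_3<0$. So every nonconstant factor of $\Phi$ involves $\nu$.

Let $q$ be the product of the distinct nonconstant irreducible factors of $\Phi$ in $\mathbb Z[\lambda,\nu]$. Then $q$ and $q_\nu=\partial q/\partial\nu$ are coprime. Since $\mathsf M(q)\le\mathsf M(\Phi)\le(3H)^{n+1}$, both $\|q\|_1$ and $\|q_\nu\|_1$ are $H^{O(n)}$.

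By (2.4), $Z^*$ is singular, so $q(v,\mu)=0$. We claim that $q_\nu(v,\mu)=0$ too. Otherwise, in a small open rectangle around $(v,\mu)$, the zero set of $\Phi$ is the graph of a continuous function of $\lambda$. The graph divides the rectangle into two connected open sets, on each of which $\operatorname{diag}(Z(\lambda,\nu),\nu)$ has constant inertia. By (2.5) and convexity, $(v,\mu)$ is a limit of strictly feasible points. The matrix is therefore positive definite on one of the two sets, and positive semidefinite on the graph. But the graph contains points with $\lambda>v$, contrary to optimality.

Consider the nonzero integer polynomials

$$R_1(\lambda)=\operatorname{Res}_\nu(q,q_\nu),\qquad R_2(\nu)=\operatorname{Res}_\lambda(q,q_\nu).$$

Here $q$ does involve $\lambda$, because coprime polynomials in one variable have no common zero. The two Sylvester matrices have orders at most $2n+3$ and $2r$. Therefore

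$$\deg R_1=O(rn),\qquad \|R_1\|_1\le H^{O(n^2)},\qquad \|R_2\|_1\le H^{O(rn)}.$$

Since $R_1(v)=R_2(\mu)=0$, both numbers are algebraic. The $D$ embeddings of $\mathbb Q(v,\mu)$ in $\mathbb C$ give $D$ distinct common zeros of $q$ and $q_\nu$.

Suppose that $j$ of these zeros have the same first coordinate $\lambda_0$. Their second coordinates give $j$ Vandermonde vectors in the kernel of the Sylvester matrix at $\lambda_0$. By coprimality, the two specialized polynomials are not both zero. So $j$ is at most the order of the matrix, and the vectors are independent. Thus $R_1$ vanishes at $\lambda_0$ to order at least $j$.

It follows that $m_v^{D/\deg m_v}$ divides $R_1$, and by Gauss's lemma it does so in $\mathbb Z[\lambda]$. Hence $D\le\deg R_1$ and $D\operatorname{ht}(v)\le\log\|R_1\|_1$. The same argument gives $D\operatorname{ht}(\mu)\le\log\|R_2\|_1$. □

The next theorem bounds the constant in the error bound. The exponent four is the one found in [7] for $g\equiv1$.

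**Theorem 2.2.** *There is an absolute constant $C$ such that, for every instance in $\mathcal Q(n,r,H)$ and every $x\in F$,*

$$\operatorname{dist}(x,S)^4\le H^{Crn^2}(\varphi(x)-v).$$

*Proof.* We write $K$ for quantities of size $H^{O(rn^2)}$, which may change from line to line. Lemma 2.1 gives $|v|\le H^{O(n^2)}$ and $\mu\le H^{O(rn)}$. It also gives $\mu\ge1/K$ unless $\mu=0$.

Let $B=A_1-vA_2+\mu A_3\succeq0$. We first show that every positive eigenvalue of $B$ is at least $1/K$. Suppose $B$ has rank $j\ge1$, and let $P(\lambda,\nu)$ be the sum of the principal minors of order $j$ of $A_1-\lambda A_2+\nu A_3$. Then

$$\deg_\lambda P\le r,\qquad \deg_\nu P\le n,\qquad \|P\|_1\le H^{O(n)}.$$

The product of the positive eigenvalues of $B$ is $P(v,\mu)$, which is at least $1/K$ by (2.6) and Lemma 2.1. As $A_2$ has rank at most $r$, at most $r$ eigenvalues of $B$ exceed $H(1+\mu)$. The product of any subset of the eigenvalues is thus at most

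$$\big(H(1+|v|+\mu)\big)^r\big(H(1+\mu)\big)^n\le K.$$

This proves the assertion.

Fix $x^*\in S$ and let $W=x^*+\ker B$. Since $Z^*\hat x^*=0$, we have $\hat x^TZ^*\hat x=(x-x^*)^TB(x-x^*)$. By (2.4),

$$S=\{y\in W:\ h(y)\le0,\ \mu h(y)=0\}.$$

Let $\varepsilon=\varphi(x)-v$. By (2.3) we may assume $\varepsilon\le1$. Let $y$ be the orthogonal projection of $x$ on $W$. Then (2.3) and (2.4) give

$$\|x-y\|^2\le K\varepsilon,\qquad |h(y)-h(x)|\le K\sqrt\varepsilon.$$

If $y\in S$, we are done. Otherwise $W$ has positive dimension, and $|h(y)|\le K\sqrt\varepsilon$. Indeed, for $\mu>0$ we have $|h(x)|\le K\varepsilon$ by (2.4), and for $\mu=0$ we have $h(x)\le0<h(y)$.

Let $y_0$ minimize $h$ on $W$, and write $h(y_0)=-R^2$ with $R\ge0$. On $W$ we have $h=\|\cdot-y_0\|_{A_3}^2-R^2$. Take a ray in $W$ from $y_0$ that contains $y$, and let $y'$ be its point with $\|y'-y_0\|_{A_3}=R$. Then $y'\in S$, and

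$$H^{1-n}\|y-y'\|^2\le\big(\|y-y_0\|_{A_3}-R\big)^2\le|h(y)|\le K\sqrt\varepsilon.$$

The triangle inequality completes the proof. □

**Corollary 2.3.** *For an instance in $\mathcal Q(n,r,H)$, let $X$ be feasible for (2.1) with $M_0\bullet X\le v+\delta^4H^{-Crn^2}$. Then the best point in a Sturm–Zhang decomposition of $X$ is within distance $\delta$ of $S$.*

*Proof.* The decomposition [16] writes $X=\sum\xi_i\xi_i^T$ with $\xi_i\ne0$ and $\xi_i^TM_2\xi_i\le0$. As $A_3\succ0$, we have $\xi_i=t_i\hat x_i$ with $x_i\in F$. The positive weights $t_i^2g(x_i)$ sum to one, and the weighted mean of the $\varphi(x_i)$ is $M_0\bullet X$. Apply Theorem 2.2 to the $x_i$ of least value. □

**Remark 2.4.** If $g\equiv1$ and $A_1\succeq0$, as in constrained least squares, the proof works with $K=H^{O(n)}$. When $\mu=0$, the matrix $B=A_1$ is integral, so its positive eigenvalues are at least $H^{1-n}$. When $\mu>0$, it is a root of $\det(A_1+\nu A_3)^2h(x(\nu))$, where $x(\nu)=-(A_1+\nu A_3)^{-1}(b_1+\nu b_3)$. This integer polynomial has coefficients of size $H^{O(n)}$, and it is nonzero because $h(x(\nu))\to\min h<0$ as $\nu\to\infty$. So $\mu\ge H^{-O(n)}$ and $B\succeq\mu H^{1-n}I$.

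## 3. Two Nearly Reciprocal Chains

In this section we build a quadratic whose minimum over an ellipsoid is positive but extremely small. For $a>0$ and a parameter $z\ge0$, define the link

$$E_a(s,t)=a(s+t)^2+\frac{z^2}{a}(s-t)^2.$$

Put $\sigma(y)=(y-1)/(y+1)$ and $\sigma(\infty)=1$.

**Lemma 3.1.** *Let $z>0$ and $y\in[0,\infty]$, where $y=\infty$ means that $t=0$ is imposed. Then*

$$\min_t\{E_a(s,t)+2zyt^2\}=2zy's^2,\qquad \sigma(y')=\Big(\frac{z-a}{z+a}\Big)^2\sigma(y).$$

*For finite $y$, the expression exceeds its minimum by at least $2z(t-\tau s)^2$, for some $\tau$ with $|\tau|\le|a^2-z^2|/(a^2+z^2)$.*

*Proof.* Put $\kappa=\frac12(\frac az+\frac za)\ge1$ and $\kappa'=\frac12(\frac az-\frac za)$, so that $\kappa^2-\kappa'^2=1$. The expression equals

$$2z\big[\kappa s^2+2\kappa'st+(\kappa+y)t^2\big].$$

Completing the square gives $\tau=-\kappa'/(\kappa+y)$ and $y'=(1+\kappa y)/(\kappa+y)$, with $y'=\kappa$ for $y=\infty$. Finally, $\sigma(y')=\sigma(\kappa)\sigma(y)$ and $\sigma(\kappa)=(z-a)^2/(z+a)^2$. □

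Fix integers $p\ge100$ and $k\ge2$, and put $\omega=(1+1/p)^2$. With the conventions $u_0=1$, $w_{2k}=0$ and $w'_{2k+1}=0$, define

$$\begin{aligned}
U(u;z)&=\sum_{i=1}^kE_\omega(u_{i-1},u_i)+4\sum_{i=k+1}^{2k}E_1(u_{i-1},u_i)+u_{2k}^2,\\
V(w;z)&=\sum_{i=1}^kE_\omega(w_{i-1},w_i)+\frac14\sum_{i=k+1}^{2k}E_1(w_{i-1},w_i),\\
V'(w';z)&=\sum_{i=1}^kE_\omega(w'_{i-1},w'_i)+\frac14\sum_{i=k+1}^{2k+1}E_1(w'_{i-1},w'_i).
\end{aligned}$$

The reciprocal weights $4$ and $1/4$ cause the cancellation in the next lemma. The variant $V'$ is needed only for denominators of rank at most three.

**Lemma 3.2.** *There are $z\in(1,\omega)$, $\theta,\theta'\in(0,5p^{-4k^2}]$ and $\tau_U,\tau_V\in[-0.02,0.02]$ such that*

$$\begin{aligned}
U(u;z)-2z^2&\ge\theta+2(u_1-\tau_U)^2,\\
V(w;z)-2w_0^2&\ge2(w_1-\tau_Vw_0)^2,\\
V'(w';z)-2w_0'^2&\ge-\theta'w_0'^2.
\end{aligned}$$

*For any given $w_0$ and $w_0'$, the three left sides attain the values $\theta$, $0$ and $-\theta'w_0'^2$.*

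*Proof.* For $z\in[1,\omega]$ put

$$\zeta=\Big(\frac{z-\omega}{z+\omega}\Big)^{2k},\qquad \eta=\Big(\frac{z-1}{z+1}\Big)^{2k},\qquad \Psi(y)=\sigma^{-1}(\zeta\sigma(y)).$$

As $(\omega-1)/(\omega+1)<1/p$, both $\zeta$ and $\eta$ are at most $p^{-2k}$.

Eliminate the variables from the far end of each chain by Lemma 3.1, keeping the variable with index zero. The three minima are

$$2z\Psi(4\alpha),\qquad 2z\Psi(\beta/4)\,w_0^2,\qquad 2z\Psi(\beta'/4)\,w_0'^2,$$

where

$$\sigma(\alpha)=\eta\,\sigma\Big(\frac1{8z}\Big),\qquad \sigma(\beta)=\eta,\qquad \sigma(\beta')=\eta\Big(\frac{z-1}{z+1}\Big)^2.$$

At $z=1$ we have $\beta=1$ and $\zeta>0$, so $z\Psi(\beta/4)<1$. At $z=\omega$ we have $\zeta=0$, so $z\Psi(\beta/4)=\omega>1$. Fix $z\in(1,\omega)$ with

$$z\Psi(\beta/4)=1.$$

At this point $\zeta,\eta>0$. Since $\sigma(1/y)=-\sigma(y)$, we have

$$1/\beta<\alpha<1<\beta'<\beta=\frac{1+\eta}{1-\eta}<4.$$

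The function $t\mapsto\log\Psi(e^t)=2\operatorname{artanh}(\zeta\tanh(t/2))$ is odd, and its derivative lies in $(0,\zeta]$. Hence $z=\Psi(4/\beta)$ and $\log z\le\zeta\log4\le2\zeta$. It follows that

$$\frac{z-1}{z+1}=\tanh\Big(\frac{\log z}2\Big)\le p^{-2k},\qquad\text{and so}\qquad \eta\le p^{-4k^2}.$$

The same derivative bound gives

$$1<\frac{\Psi(4\alpha)}{\Psi(4/\beta)}\le\alpha\beta<\beta,\qquad \frac1\beta<\frac{\Psi(\beta'/4)}{\Psi(\beta/4)}<1.$$

Set $\theta=2z\Psi(4\alpha)-2z^2$ and $\theta'=2-2z\Psi(\beta'/4)$. Using $z^2<1.05$, we obtain

$$0<\theta\le2z^2(\beta-1)\le5\eta,\qquad 0<\theta'\le2(1-1/\beta)\le5\eta.$$

The square terms come from the last statement of Lemma 3.1, applied to the first link. There $|\tau|\le(\omega^2-1)/(\omega^2+1)\le\log\omega\le0.02$. □

From now on $z,\theta,\theta'$ are as in Lemma 3.2. They enter the analysis only, and the data below are rational.

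For $m\ge1$ take the $4k+m$ variables

$$x=(u_1,\dots,u_{2k},\ w_0,\dots,w_{2k-1},\ s_1,\dots,s_m).$$

Write $d_i=u_{i-1}-u_i$ and $e_i=w_{i-1}-w_i$, and define

$$\begin{aligned}
f(x)&=U(u;0)+V(w;0)-2w_0^2+\|s\|^2,\\
h(x)&=\frac1\omega\sum_{i=1}^k(d_i^2+e_i^2)+\sum_{i=k+1}^{2k}\Big(4d_i^2+\frac{e_i^2}4\Big)+\|s\|^2-2.
\end{aligned}\tag{3.1}$$

The map $x\mapsto(d,e,s)$ is an affine bijection, so $h$ is strictly convex. Also $h(0)=1/\omega-2<0$. On $F$ we have

$$d_1^2+e_1^2+\|s\|^2\le2\omega<2.05. \tag{3.2}$$

**Lemma 3.3.** *For (3.1), $\min_Ff=\theta$. If $x\in F$ and $f(x)\le20\theta$, then $d_1\ge0.9$, $|e_1|\ge0.6$ and $\|s\|\le0.01$.*

*Proof.* We have

$$f+z^2h=[U(u;z)-2z^2]+[V(w;z)-2w_0^2]+(1+z^2)\|s\|^2, \tag{3.3}$$

so $f\ge\theta$ on $F$. Since $f+2w_0^2$ is a sum of squares that includes $\omega(1+u_1)^2$, we also have

$$f\ge(1+u_1)^2-2w_0^2. \tag{3.4}$$

Let $u$ minimize $U(\cdot\,;z)$, and put $w=0$ and $s=0$. Then $z^2h=\theta-f<0$ by (3.4). Move $w$ along the line on which the second bracket in (3.3) vanishes, until $h=0$. At that point $f=\theta$.

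Now let $x\in F$ and $f(x)\le20\theta\le10^{-6}$. By (3.3) and Lemma 3.2,

$$\|s\|\le0.001,\qquad |u_1|\le0.021,\qquad |w_1|\le0.02|w_0|+0.001.$$

Then (3.4) gives $|w_0|\ge0.69$, and the stated bounds follow. □

## 4. Lower Bounds

The functions in (3.1) are invariant under $w\mapsto-w$. We let the denominator break this symmetry through the path

$$\Gamma=d_1s_1+s_1s_2+\dots+s_{m-1}s_m+s_me_1.$$

In the Lagrangian, every edge of this path is multiplied by the tiny optimal value $v$.

**Lemma 4.1.** *Let $f,h$ be given by (3.1), and let*

$$g=g_1(u)+g_2(w)+c\|s\|^2+2\Gamma,$$

*where $g_1$ is a polynomial of degree at most two, $g_2$ is a quadratic form and $0\le c\le2$. Suppose that $1\le g\le20$ on $F$. Then every minimizer of $f/g$ has $d_1\ge0.9$, $e_1\ge0.6$ and $\|s\|\le0.01$. Moreover, for each minimizer $(u,w,s)$ there is a feasible point $x'=(u,-w,s')$ with $\|s'\|\le0.01$ and*

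$$\varphi(x')-v\le p^{-3k^2(m+1)}.$$

*Proof.* Lemma 3.3 gives $0<v\le\theta$. A minimizer $x^*=(u,w,s)$ has $f(x^*)=vg(x^*)\le20\theta$, so the estimates of that lemma apply to it. Below, $d_1$ and $e_1$ take their values at $x^*$, except in (4.1).

With $\mu$ as in (2.4), the function $\mathcal L=f-vg+\mu h$ is nonnegative everywhere, $\mathcal L(x^*)=0$ and $\mu h(x^*)=0$. It has the form

$$\mathcal L=\mathcal L_1(u)+\mathcal L_2(w)+s^TTs-2v(d_1s_1+e_1s_m), \tag{4.1}$$

where $\mathcal L_2$ is even and

$$T=tI-vJ,\qquad t=1+\mu-cv\ge\mu+\tfrac12.$$

Here $J$ is the adjacency matrix of the path on $m$ vertices. Since $\|J\|\le2$, the matrix $T$ is positive definite, and

$$T^{-1}=\sum_{j\ge0}\frac{v^jJ^j}{t^{j+1}},\qquad T^{-2}=\sum_{j\ge0}\frac{(j+1)v^jJ^j}{t^{j+2}}.$$

The entry $(J^j)_{1m}$ is zero for $j<m-1$, equals one for $j=m-1$, and always lies in $[0,2^j]$. In particular, $(T^{-1})_{1m}$ and $(T^{-2})_{1m}$ are positive.

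Let $\mathbf i_1,\mathbf i_m$ be the first and last coordinate vectors of $\mathbb R^m$. As $x^*$ minimizes $\mathcal L$, we have $s=vT^{-1}(d_1\mathbf i_1+e_1\mathbf i_m)$. Define

$$s'=vT^{-1}(d_1\mathbf i_1-e_1\mathbf i_m),\qquad x'=(u,-w,s').$$

Substitution gives

$$\mathcal L(x')=4v^2d_1e_1(T^{-1})_{1m}, \tag{4.2}$$

$$h(x^*)-h(x')=\|s\|^2-\|s'\|^2=4v^2d_1e_1(T^{-2})_{1m}. \tag{4.3}$$

Since $\mathcal L\ge0$, (4.2) forces $d_1e_1\ge0$, and hence $e_1\ge0.6$. Then (4.3) shows that $x'$ is feasible and that $\|s'\|\le\|s\|$.

Finally, $d_1e_1\le2$ by (3.2). Using $\mu/t\le1$, $1/t\le2$ and $j+2\le2^{j+1}$, we get

$$\begin{aligned}
\varphi(x')-v&\le\mathcal L(x')-\mu h(x')=4v^2d_1e_1\big[(T^{-1})_{1m}+\mu(T^{-2})_{1m}\big]\\
&\le16v^2\sum_{j\ge m-1}(j+2)(4v)^j\le32v^2\sum_{j\ge m-1}(8v)^j\le(8v)^{m+1}.
\end{aligned}$$

It remains to note that $8v\le40p^{-4k^2}\le p^{-3k^2}$. □

We can now show that Theorem 2.2 has the right order in all three parameters.

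**Theorem 4.2.** *Let $n\ge16$, $H\ge10^6$ and $1\le r\le n+1$. There is an instance in $\mathcal Q(n,r,H)$ with $O(n)$ nonzero entries and $1\le g\le13$ on $F$, and there is a point $x'\in F$, such that*

$$\operatorname{dist}(x',S)\ge\tfrac12,\qquad \varphi(x')-v\le H^{-rn^2/1400}.$$

*Proof.* Put $k=\lfloor n/8\rfloor$ and $p=\lfloor\sqrt H/10\rfloor$. Then $k\ge\max(2,n/16)$ and $p\ge\max(100,H^{1/4})$.

In both cases below we finish the construction in the same way. We reach dimension $n$ by adding the squares of new variables to $f$ and $h$. These variables vanish at every minimizer. We then multiply $f$ by $4p^2$ and $h$ by $4(p+1)^2$. The three matrices become integral, with $O(n)$ nonzero entries and absolute row sums at most $100p^2\le H$.

*Case $r\ge4$.* Use (3.1) with $m=\min(r-3,n-4k)\ge r/4$ and

$$g=7+2\Gamma.$$

By (3.2), $|\Gamma|<3$ on $F$, so $1\le g\le13$. Also $g$ is a quadratic form in $1,d_1,s_1,\dots,s_m,e_1$, so $\operatorname{rank}M_1\le m+3\le r$.

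Take $x'$ from Lemma 4.1. The value of $e_1=w_0-w_1$ at $x'$ differs by at least $1.2$ from its value at any minimizer. Hence $\operatorname{dist}(x',S)\ge1.2/\sqrt2>1/2$. After scaling, the objective gap is at most

$$4p^2p^{-3k^2(m+1)}\le p^{-3k^2m}.$$

*Case $r\le3$.* Let $Q(w)$ and $Q'(w')$ be the coefficients of $z^2$ in $V$ and $V'$. Both are positive definite forms. In the $4k+1$ variables $(w,w')$ take

$$f=V(w;0)-2w_0^2+V'(w';0)-2w_0'^2,\qquad g=1,\qquad h=Q+Q'-1.$$

On $F$, the Cauchy–Schwarz inequality gives $w_0'^2\le4(2k+1)$. By Lemma 3.2,

$$f\ge f+z^2h\ge-z^2-4(2k+1)\theta'\qquad\text{on }F.$$

The equality case for $V'$, normalized by $Q'=1$ and taken with $w=0$, shows that $v<-z^2$. The equality case for $V$, normalized by $Q=1$, gives a feasible point $x'=(\bar w,0)$ of value $-z^2$.

By Lemma 3.2 and homogeneity,

$$f\ge-z^2Q+vQ'\ge v+(-z^2-v)Q\qquad\text{on }F.$$

So every minimizer has $w=0$. Since $1=Q(\bar w)\le4\|\bar w\|^2$, we have $\operatorname{dist}(x',S)\ge1/2$. After scaling, the gap is at most $80(2k+1)p^{2-4k^2}\le p^{-3k^2}$.

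In both cases the gap is at most $p^{-3k^2r/4}\le H^{-3rn^2/4096}\le H^{-rn^2/1400}$. □

The rank-one matrix $X'=\hat x'\hat x'^T/g(x')$ is feasible for (2.1), has the same gap, and decomposes into $x'$ alone. The accuracy in Corollary 2.3 is therefore necessary, up to the constant in the exponent.

The shape of the ellipsoid is not responsible. The weights in $h$ are squares of rational numbers, so a rational affine change of variables turns $F$ in (3.1) into the ball of radius $\sqrt2$. In those variables the coordinate $e_1/\sqrt\omega$ still separates $x'$ from $S$ by more than one.

The next theorem gives the cubic bound for regularized total least squares. By Remark 2.4, ordinary constrained least squares needs only $O(n\log H)$ bits.

**Theorem 4.3.** *For all integers $n\ge16$ and $p\ge100$ there is an instance of (RTLS) in $n$ variables with the following properties. The entries of $A$, $b$ and $L$ are integers of absolute value at most $8p$, the matrix $A$ has $O(n^2)$ rows, $L$ is square and nonsingular, and $\rho=8(p+1)^2$. Some feasible point has objective value within $p^{-n^3/200}$ of the optimum and is at distance at least one from every minimizer.*

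*Proof.* Use (3.1) with $k=\lfloor n/8\rfloor$ and $m=n-4k\ge n/2$. Take as new coordinates

$$\xi=(d_1,\dots,d_{2k},\ e_2,\dots,e_{2k},\ d_1+s_1,\ s_1+s_2,\ \dots,\ s_m+e_1).$$

Solving successively for $s_1,\dots,s_m,e_1$ shows that each $d_i,e_i,s_i,w_i$ is a linear form in $\xi$ with coefficients in $\{0,\pm1\}$. Each $u_i$ is an affine form with such coefficients.

Put $g=1+\|\xi\|^2$. This has the form required in Lemma 4.1, with $c=2$. On $F$,

$$1\le g\le1+\|d\|^2+\|e\|^2+4(d_1^2+e_1^2+\|s\|^2)\le9+8\omega<20.$$

We have $4(p+1)^2h=\|L\xi\|^2-\rho$, where the components of $L\xi$ are

$$2pd_i,\ 2pe_i\quad(i\le k),\qquad 4(p+1)d_i,\ (p+1)e_i\quad(i>k),\qquad 2(p+1)s_i.$$

Likewise, $4p^2(f+2w_0^2)$ is a sum of $O(n)$ squares of affine forms in $\xi$ with integer coefficients of size at most $8p$. Write $w_0=a^T\xi$ and $N=\|a\|^2\le n$. Lagrange's identity gives

$$Ng-w_0^2=N+\sum_{i<j}(a_i\xi_j-a_j\xi_i)^2.$$

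So $8p^2(Ng-w_0^2)$ is a sum of $O(n^2)$ squares of affine forms with coefficients in $\{0,\pm2p\}$. Adding the two sums yields

$$4p^2(f+2Ng)=\|A\xi-b\|^2,$$

with $A$ and $b$ as stated.

The objective of (RTLS) is now $4p^2(f/g+2N)$. At the point $x'$ of Lemma 4.1, its gap is at most $p^{-3k^2m}\le p^{-n^3/200}$. The last coordinate $s_m+e_1$ is at most $-0.59$ at $x'$ and at least $0.59$ at every minimizer. □

One might hope that an interior point method approaches the optimal set long before such misleading points are excluded. The next theorem rules this out for methods that stay near the central path. Condition (4.4) holds with $\chi=1$ on the central path of (2.1) and (2.2), and with a constant $\chi$ in its usual wide neighborhood.

**Theorem 4.4.** *Take the instance of Theorem 4.2 with $r\ge4$. Let $X$ and $(\lambda,\nu)$ be feasible for (2.1) and (2.2), with $Z=Z(\lambda,\nu)\succ0$ and duality gap $\Delta=M_0\bullet X-\lambda$. Suppose that, for some $\chi>0$,*

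$$X\succeq\frac{\chi\Delta}{n+2}\,Z^{-1}. \tag{4.4}$$

*If $\Delta\ge H^{-rn^2/1400}$, then every optimal solution $X^*$ of (2.1) satisfies*

$$\|X-X^*\|\ge\frac{\chi}{150(n+2)}.$$

*Proof.* Regard $u_0$ as the homogenizing variable, so that $d_1$ and $e_1$ are linear forms on $\mathbb R^{n+1}$. The computation (4.2) applies to every zero of the homogenized Lagrangian. It shows that $d_1e_1\ge0$ on $\ker Z^*$. The image of this kernel under $(d_1,e_1)$ is therefore not the whole plane.

Let $x^*$ be the minimizer from which $x'$ was obtained. The image must be the line $e_1=ad_1$, where $a=e_1(x^*)/d_1(x^*)$. By (3.2) and Lemma 4.1, $0<a\le1.6$.

Let $\ell$ be the coefficient vector of $e_1-ad_1$. Then $X^*\ell=0$ for every optimal $X^*$. Moreover,

$$\|\ell\|^2=2+2a^2\le8,\qquad \ell^TX'\ell=\frac{4e_1(x^*)^2}{g(x')}\ge\frac{1.44}{13}.$$

On the other hand,

$$Z\bullet X'\le(\varphi(x')-v)+(v-\lambda)\le2\Delta.$$

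Hence $X'\preceq2\Delta Z^{-1}\preceq2(n+2)X/\chi$, and

$$\|X-X^*\|\ge\frac{\ell^TX\ell}{\|\ell\|^2}\ge\frac{\chi}{2(n+2)}\cdot\frac{1.44}{104}\ge\frac{\chi}{150(n+2)}.\qquad\square$$

In particular, consider a short-step method that maintains (4.4), starts at a gap of at least one, and multiplies the gap by $1-O(n^{-1/2})$ in each step. For $r=n+1$, it needs $\Omega(n^{3.5}\log H)$ steps to come closer than this to the optimal set.

Our last theorem gives the worst-case size of the dual Slater point whose existence was proved in [15].

**Theorem 4.5.** *For every instance in $\mathcal Q(n,n+1,H)$, problem (2.2) has a point with $Z(\lambda,\nu)\succeq I$, $\nu\ge1$ and $|\lambda|,\nu\le H^{O(n^2)}$. For $n\ge16$ and $H\ge10^6$, this class contains an instance with $O(n)$ nonzero entries for which every feasible point of (2.2) has $|\lambda|\ge H^{n^2/400}$.*

*Proof.* Lemma 2.1, applied to the ratio $g/1$, gives $\min_Fg\ge H^{-O(n^2)}$. The first statement now follows from (2.5).

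For the second, take (3.1) with $k$ and $p$ as in Theorem 4.2 and $m=n-4k$. Use the numerator $-1$, the denominator $4p^2f$ and the constraint function $4(p+1)^2h$. By Lemma 3.3 the denominator is positive on $F$, and every dual feasible point satisfies

$$\lambda\le v=-\frac1{4p^2\theta}\le-p^{3k^2}\le-H^{n^2/400}.\qquad\square$$

## 5. Conclusions

For integral data with $n\ge16$ and $H\ge10^6$, the worst-case objective accuracy that guarantees a point at distance less than $1/2$ from a minimizer of (QCQFO) is $\Theta(rn^2\log H)$ bits. This supports the polynomial-time conclusion of [15] and fixes the precision that its approach requires. The requirement is cubic in the dimension for general denominators, and a cubic lower bound already holds for (RTLS) with bounded entries.

The lower bounds concern objective accuracy, the central path and the size of dual solutions. They do not bound the running time of an arbitrary algorithm, which might exploit the structure of the examples. It remains open whether a minimizer can always be located while working with $o(n^3\log H)$ bits of precision.
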